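\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{The optimal discord-type bound on distributed entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a carrier travels between two laboratories, their relative entropy of entanglement changes by at most the relative entropy of discord of the carrier. We replace this bound by one that is never larger and is sometimes strictly smaller, and we prove that the new bound is optimal. For every finite-dimensional joint state of the carrier and the remaining systems, it equals the supremum of the gain over all reversible encodings of those systems into the two laboratories, with no restriction on the size of the laboratories or on their prior entanglement. In this setting the optimal gain from a separable carrier of dimension $d$ is exactly $\log\frac{d+1}{2}$, every discordant state yields a positive gain, and the single-copy gain can exceed the Ollivier--Zurek discord.
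\end{abstract}

\maketitle

\emph{Introduction.---}Two laboratories can become entangled by exchanging a carrier that is itself never entangled with them~\cite{CVDC}. Chuan \emph{et al.}~\cite{CHUAN} and, independently, Streltsov \emph{et al.}~\cite{SKB} showed that the carrier must nevertheless have quantum discord: the change in the relative entropy of entanglement is at most the relative entropy of discord between the carrier and the other systems. The inequality was later extended to regularized measures, to other distances and to noisy channels~\cite{SADL}; see Ref.~\cite{REVIEW} for a review. To our knowledge it has remained the best general bound for this task.

The discord bound is attained by certain states, but there are signs that it overestimates the value of others. Kay found a related bound to be weak for Bell-diagonal resources~\cite{KAY}, and Zuppardo \emph{et al.} observed that communicated discord need not produce any gain in noisy protocols~\cite{ZUPPARDO}. Reference~\cite{LIMITS} asked whether all discordant states are useful, and showed that separable states of rank two cannot increase the negativity. For separable carriers of dimension $d$, the limit obtained in Ref.~\cite{CHUAN} tends to the trivial value $\log d$ as the laboratories grow.

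This leads to two questions. \emph{What is the smallest bound on the gain that depends only on how the carrier is correlated with everything else? How much can a separable carrier deliver?}

We answer both for the relative entropy of entanglement. We define a quantity $\cQ$ through measure-and-prepare channels on the carrier, and show that it lies between the gain and the discord. Our main result is the converse: for \emph{every} bipartite state, the gain approaches $\cQ$ under suitable reversible encodings into the two laboratories, which may be large and already entangled. We then bound $\cQ$ in closed form by a function of the conditional entropy, and deduce the exact limit for separable carriers.

\emph{Definitions.---}All systems are finite dimensional, logarithms are to base two, and $h$ is the binary entropy. Identity factors in tensor products are omitted. For a state $\rho$ and an operator $\sigma\ge0$ let $S(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, which is $+\infty$ unless the support of $\sigma$ contains that of $\rho$. The relative entropy of entanglement $\cE_{X:Y}(\rho)$ is the minimum of $S(\rho\|\sigma)$ over $X:Y$-separable states~\cite{VPRK}. The relative entropy of discord is $\cD_{X|C}(\rho)=\min_\Pi S(\Pi(\rho))-S(\rho)$, where $\Pi$ is a complete projective measurement on $C$~\cite{DEFICIT,MODI}. The conditional entropy is $S_{C|X}(\rho)=S(\rho_{XC})-S(\rho_X)$. A channel is \emph{reversible} if another channel undoes it on all inputs.

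A measure-and-prepare channel on $C$ has the form $\cM(\cdot)=\sum_i\Tr(M_i\,\cdot)\,\nu_i$, where $\{M_i\}$ is a POVM and the $\nu_i$ are states of $C$. These are the entanglement-breaking channels, and they form a compact convex set~\cite{HSR}. We define the \emph{amortized discord}
\begin{equation}
\label{EQ:Q}
\cQ_{X|C}(\rho):=\sup_{\sigma}\,\min_{\cM}\big[S(\rho\|\cM(\sigma))-S(\rho\|\sigma)\big].
\end{equation}
Here $\cM$ runs over the measure-and-prepare channels on $C$, and $\sigma$ runs over the full-rank states of $X'C$, for all finite-dimensional spaces $X'$ that contain $X$ as a subspace. Setting $\sigma=\rho$ instead gives
\begin{equation}
\cR_{X|C}(\rho):=\min_\cM S(\rho\|\cM(\rho)).
\end{equation}
This is the relative-entropy version of the measurement recoverability of Seshadreesan and Wilde~\cite{SW,ABC}. The supremum of a difference in Eq.~\eqref{EQ:Q} follows the pattern of amortized channel divergences~\cite{AMORT} and of the Donsker--Varadhan functional~\cite{DV}.

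\emph{Optimal bound on entanglement distribution.---}Alice holds $A$ and the carrier $C$, and Bob holds $B$. Sending $C$ to Bob produces the gain
\begin{equation}
\cG(\rho):=\cE_{A:CB}(\rho)-\cE_{AC:B}(\rho).
\end{equation}
The following theorem is proved in the Appendix.

\begin{theorem}
\label{TH1}
(a) Every tripartite state $\rho=\rho_{ABC}$ satisfies
\begin{equation}
\label{EQ:MAIN}
|\cG(\rho)|\le\cQ_{AB|C}(\rho)\le\cD_{AB|C}(\rho).
\end{equation}
(b) Every bipartite state $\rho=\rho_{XC}$ satisfies
\begin{equation}
\label{EQ:CONVERSE}
\sup_{\Lambda:X\to AB}\cG(\Lambda(\rho))=\cQ_{X|C}(\rho),
\end{equation}
where the supremum is over all finite-dimensional systems $A,B$ and all channels $\Lambda$. Restricting to reversible channels does not change the supremum.
\end{theorem}

The inequality between the outer terms of Eq.~\eqref{EQ:MAIN} is the theorem of Refs.~\cite{CHUAN,SKB}. Part (b) shows that the middle term cannot be lowered. Indeed, let $f$ be any function of bipartite states that is invariant under reversible channels on the first system, as are $\cE$, $\cD$ and the mutual information. If $\cG\le f_{AB|C}$ for all tripartite states, then $f\ge\cQ$ for all bipartite states.

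Part (a) refines the argument of Ref.~\cite{SKB}, in which the carrier of the closest separable state is measured. The work lies in part (b). There Alice receives $X$ scrambled by a key, which is an edge of a graph, and the key is stored in maximally entangled states of the two laboratories. A separable state can, in effect, select a vertex of the graph but not an edge at that vertex. We choose the scrambling so that averaging over the unknown edge implements a prescribed completely positive map. This allows any $\sigma$ in Eq.~\eqref{EQ:Q} to take the role of a separable state.

\emph{A bound from conditional entropy.---}A single choice of $\cM$ gives a bound that requires no optimization.

\begin{theorem}
\label{TH2}
Let $C$ have dimension $d\ge2$. Every state $\rho=\rho_{XC}$ satisfies
\begin{equation}
\label{EQ:CLOSED}
\cR_{X|C}(\rho)\le\cQ_{X|C}(\rho)\le\log\frac{d+1}{1+2^{S_{C|X}(\rho)}}.
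\end{equation}
For each of the values $S_{C|X}=\pm\log k$ with $k=1,\dots,d$, there is a state for which both inequalities are equalities.
\end{theorem}

For a maximally entangled carrier the right-hand side is $\log d$. It decreases as the conditional entropy grows, and it vanishes for an uncorrelated, maximally mixed carrier. Depending on the state it may be larger or smaller than $\cD$, so the smaller of the two should be used.

\emph{The limit for separable carriers.---}Separable states have $S_{C|X}\ge0$, and the extremal state for $k=1$ in Theorem~\ref{TH2} is separable (Example~\ref{EX1}). Channels on $X$ preserve separability from $C$. Theorems~\ref{TH1} and~\ref{TH2} therefore give
\begin{equation}
\label{EQ:SEP}
\sup\big\{\cG(\rho):\ \rho_{ABC}\text{ is }AB:C\text{-separable},\ \dim C=d\big\}=\log\frac{d+1}{2}.
\end{equation}
This improves Theorem~4 of Ref.~\cite{CHUAN}, whose bound is $(1-d_{\rm tot}^{-2})\log d$ in total dimension $d_{\rm tot}$. A separable qubit adds at most $\log\frac32\approx0.585$, however large the laboratories are. On the other hand, the supremum in Eq.~\eqref{EQ:SEP} is always within one bit of the value $\log d$ for an entangled carrier.

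\emph{Many copies.---}Given $\rho_{ABC}^{\otimes n}$, send the carriers one at a time. At each step the global state arises from $\rho_{ABC}$ by attaching independent systems to $AB$, so Theorem~\ref{TH1} bounds the change at that step by $\cQ_{AB|C}(\rho)$. The regularized measure $\cE^\infty(\rho)=\lim_n\cE(\rho^{\otimes n})/n$ thus obeys
\begin{equation}
|\cE^\infty_{A:CB}(\rho)-\cE^\infty_{AC:B}(\rho)|\le\cQ_{AB|C}(\rho).
\end{equation}
Reference~\cite{SADL} bounds this difference by the regularized discord. For the state of Example~\ref{EX2} the regularized discord is $\frac23$, whereas $\cQ=\log\frac32<\frac23$. The improvement is therefore not a single-copy effect.

\emph{Which states are useful.---}A state is fixed by some measure-and-prepare channel on $C$ if and only if it is classical on $C$~\cite{SW}. Hence $\cD_{X|C}(\rho)>0$ implies $\cR_{X|C}(\rho)>0$. By the two theorems, \emph{some reversible encoding of $X$ into $AB$ gives a positive gain if and only if $\rho_{XC}$ has nonzero discord}. This is consistent with the negative result of Ref.~\cite{LIMITS}, which concerns the negativity and divides $X$ into tensor factors without adding noise.

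It is also natural to ask whether $\cD$ can be replaced by the original discord $\cD^{\rm OZ}$~\cite{OZ,HV}, the least mutual information lost by measuring $C$, which satisfies $\cD^{\rm OZ}\le\cD$. Example~\ref{EX3} gives a separable two-qubit state with $\cQ>\cD^{\rm OZ}$. Since $\cD^{\rm OZ}$ is invariant under reversible encodings, there are tripartite states with a separable qubit carrier and $\cG>\cD^{\rm OZ}_{AB|C}$.

\emph{Conclusions.---}The amortized discord is exactly the largest increase in relative entropy of entanglement that the correlations of a carrier allow. It sharpens the discord bound, vanishes on the same states, and determines the optimal gain for separable carriers in every dimension.

Our optimality statements concern the single-copy measure $\cE$, and our encodings use large laboratories that are entangled before the transfer. We do not know whether $\log\frac{d+1}2$ can be approached from initially unentangled laboratories, or with distillable entanglement. Nor do we know whether the dimension of $X'$ in Eq.~\eqref{EQ:Q} can be bounded.

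\section{Appendix}

We first prove the two theorems and then work out the examples.

\subsection{Theorems}

We use the following standard facts. As a function of $\sigma\ge0$, the relative entropy $S(\rho\|\sigma)$ is convex, lower semicontinuous and nonincreasing in the operator order, and $S(\rho\|c\sigma)=S(\rho\|\sigma)-\log c$. Data processing holds for channels. It also holds for a completely positive, trace-nonincreasing map $\Gamma$ with $\Tr\Gamma(\rho)=1$, as one sees by sending the lost weight to an orthogonal flag.

For a matrix $M$ write $\kket M=\sum_{ij}M_{ij}\ket i\ket j$. The largest overlap of $\kket M$ with a product unit vector is the operator norm $\|M\|$. Graphs are finite and may have parallel edges. The notation $z\ni v$ means that the edge $z$ ends at the vertex $v$.

Theorem~\ref{TH1} rests on three lemmas. The first stores the key. Using a commutation graph to constrain Pauli-type operators is a known idea~\cite{GHG,XSW}. Here we need an asymptotically exact constraint that survives when each party also holds a side system.

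\begin{lemma}
\label{LEM1}
Let a bipartite graph and $\delta\in(0,1)$ be given. There are systems $A_0,B$, a number $\mu>0$, and mutually orthogonal projectors $F_z$ on $A_0B$ of a common rank $r$, one for each edge, with the following properties.

(i) For each vertex $v$ there is an $A_0:B$-separable state $s_v\ge(1-\delta)\frac\mu r\sum_{z\ni v}F_z$.

(ii) For all systems $H,C$, all operators $0\le w_z\le\openone$ on $HC$, and all $A_0H:BC$-separable states $\xi$,
\begin{equation}
\label{EQ:KEY}
\sum_z\Tr[(F_z\otimes w_z)\xi]\le\mu(\gamma+\delta),
\qquad
\gamma:=\max_{v,a,b}\sum_{z\ni v}\bra{a\otimes b}w_z\ket{a\otimes b},
\end{equation}
where $a\in H$ and $b\in C$ are unit vectors.
\end{lemma}

\begin{proof}
Let $n_e$ be the number of edges, and order the edges. Fix a large integer $R$ and put $\zeta=e^{2\pi i/R}$. Let $A_0$ and $B$ each consist of one factor $\mathbb C^R$ per edge, so that each has dimension $N=R^{n_e}$. With $\mathsf X_z,\mathsf Z_z$ the shift and clock operators on factor $z$, set
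\[
P_z=\mathsf X_z\prod_{z'<z,\ z'\text{ disjoint from }z}\mathsf Z_{z'} .
\]
Then $P_z^R=\openone$. The operators $P_z,P_{z'}$ commute if the edges meet, and $P_zP_{z'}=\zeta^{\pm1}P_{z'}P_z$ if the edges are disjoint. The operators $P_z^j$ with $1\le j\le R-1$ are traceless and mutually orthogonal, because they shift the computational basis in different ways.

Let $F_z$ project onto the span of $\kket{P_z^j}$, $1\le j\le R-1$. Put $r=R-1$ and $\mu=R/N$.

For (i), choose a common orthonormal eigenbasis $\{e\}$ of the operators $P_z$ with $z\ni v$. Set $s_v=\frac1N\sum_e\proj e\otimes\proj{\bar e}$. Then $Ns_v$ is a projector whose range contains the range of each $F_z$ with $z\ni v$. Hence $s_v\ge\frac1N\sum_{z\ni v}F_z$, which gives (i) for $R\ge1/\delta$.

For (ii), consider the spectral projectors $E_{z,k}=\frac1R\sum_{j=0}^{R-1}\zeta^{-jk}P_z^j$. Each has rank $N/R$. For fixed $z$ they span the same space as the powers of $P_z$, so
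\begin{equation}
\label{EQ:FE}
F_z\le\mu\sum_k\kket{E_{z,k}}\bbra{E_{z,k}} .
\end{equation}
If $z,z'$ are disjoint, then $E_{z,k}P_{z'}^jE_{z,k}=0$ for $1\le j\le R-1$. Therefore $E_{z,k}E_{z',k'}E_{z,k}=E_{z,k}/R$, and
\begin{equation}
\label{EQ:MUB}
\|E_{z,k}E_{z',k'}\|=R^{-1/2}\qquad(z,z'\text{ disjoint}).
\end{equation}

It suffices to treat a pure product state $\alpha_{A_0H}\otimes\beta_{BC}$. Define vectors $y_{z,k}=w_z^{1/2}\bbra{E_{z,k}}\alpha\otimes\beta\rangle$ in $H\otimes C$, and let $y^2=\sum_{z,k}\|y_{z,k}\|^2$. By Eq.~\eqref{EQ:FE} it is enough to show that $y^2\le\gamma+\delta$. Assume $y>0$ and put $e_{z,k}=y_{z,k}/y$. Define matrices $c_{z,k}$ by $\kket{c_{z,k}}=w_z^{1/2}e_{z,k}$. Then $\|c_{z,k}\|\le\|e_{z,k}\|$ and
\[
y=\bbra T\alpha\otimes\beta\rangle\le\|T\|,\qquad T:=\sum_{z,k}E_{z,k}\otimes c_{z,k}.
\]

Fix $t>0$, and let $J$ be the set of pairs $(z,k)$ with $\|e_{z,k}\|>t$. Then $|J|\le t^{-2}$. Let $T'=\sum_{j\in J}E_j\otimes c_j$. For each edge the omitted terms form a block-diagonal operator of norm at most $t$, so $\|T-T'\|\le n_et$. In what follows, $O(R^{-1/2})$ refers to the operator norm, and its constant depends only on $t$.

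Order $J$. For $L\subseteq J$, let $D_L$ be the ordered product whose $j$th factor is $E_j$ if $j\in L$ and $\openone-E_j$ otherwise. These are the Kraus operators of a sequence of binary measurements, so $\sum_LD_L^\dagger D_L=\openone$. Any two of the $E_j$ either commute or satisfy Eq.~\eqref{EQ:MUB}. Moving $E_j$ next to the $j$th factor therefore gives
\begin{equation}
\label{EQ:DL}
D_LE_j=\mathbf 1_{j\in L}\,D_L+O(R^{-1/2}),
\qquad
D_LT'=D_L\otimes c_L+O(R^{-1/2}),
\end{equation}
where $c_L=\sum_{j\in L}c_j$.

Suppose that $L$ contains $i\ne j$ whose edges are equal or disjoint. Then $\|E_iE_j\|\le R^{-1/2}$, and so $D_L=D_LE_iE_j+O(R^{-1/2})=O(R^{-1/2})$.

For any other nonempty $L$, the edges are distinct and meet pairwise. A bipartite graph has no triangles, so these edges share a vertex. The Cauchy--Schwarz inequality then gives
\[
\|c_L\|=\max_{a,b}\Big|\sum_{(z,k)\in L}\bra{e_{z,k}}w_z^{1/2}\ket{a\otimes b}\Big|\le\sqrt\gamma .
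\]
Combining the two cases with Eq.~\eqref{EQ:DL}, we find for every unit vector $\psi$
\[
\|T'\psi\|^2=\sum_L\|D_LT'\psi\|^2\le\gamma\sum_L\|D_L\psi\|^2+O(R^{-1/2})=\gamma+O(R^{-1/2}).
\]
Thus $y\le[\gamma+O(R^{-1/2})]^{1/2}+n_et$. Since $\gamma\le n_e$, choosing first $t$ small and then $R$ large gives $y^2\le\gamma+\delta$. Both choices depend only on $n_e$ and $\delta$.
\end{proof}

The second lemma supplies the graph and the scrambling.

\begin{lemma}
\label{LEM2}
Let $\cN:Y\to X$ be completely positive with $\cN(\openone)\le\openone$. Let $\Psi$ be a state of $YC$, let $\sigma=\cN(\Psi)$, and let $\delta\in(0,1)$. There are a bipartite graph with $n_v$ vertices and $n_e\ge1$ edges, a system $H$, a number $\lambda\ge1$, isometries $V_z:X\to H$ for the edges, and states $\omega_v$ of $HC$ for the vertices, with the following properties.

(i) If the edge $z$ joins $v$ and $v'$, then $\omega_v+\omega_{v'}\ge(1-\delta)\lambda\frac{n_v}{n_e}V_z\sigma V_z^\dagger$.

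(ii) For each vertex $v$ and each state $a$ of $H$ there is a state $a'$ of $Y$ with $\sum_{z\ni v}V_z^\dagger aV_z\le\lambda[\cN(a')+\delta\openone]$.
\end{lemma}

\begin{proof}
Collect $f$ Kraus operators of $\cN$ into an operator $K:Y\otimes\mathbb C^f\to X$, so that $\cN(\cdot)=K(\,\cdot\otimes\openone_f)K^\dagger$ and $KK^\dagger\le\openone$. Choose $n\ge\max(\dim X,2f/\delta)$, regard $X$ as a subspace of $\mathbb C^n$, and put $H=(Y\otimes\mathbb C^f)\oplus\mathbb C^n$. Define an isometry $V:X\to H$, a reflection $U$ on $H$, and a state $\theta$ of $HC$ by
\[
Vx=K^\dagger x\oplus(\openone-KK^\dagger)^{1/2}x,\qquad
U=2VV^\dagger-\openone,\qquad
\theta=(\Psi\otimes\openone_f/f)\oplus0 .
\]
Then $UV=V$ and $V^\dagger\theta V=\sigma/f$. Averaging with the reflection removes the off-diagonal blocks with respect to $VV^\dagger$, so
\begin{equation}
\label{EQ:REFL}
\theta+U\theta U\ge\tfrac2f\,V\sigma V^\dagger .
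\end{equation}

Let $\mathsf U$ be the family of the $q=2f^2n^2$ unitaries $(\openone_Y\otimes u_1)\oplus(\pm u_2)$, where $u_1$ and $u_2$ are Weyl operators on $\mathbb C^f$ and $\mathbb C^n$. Every $u\in\mathsf U$ commutes with $\theta$. Averaging a state $a$ of $H$ over $\mathsf U$ gives $(1-p)\,a'\otimes\openone_f/f\oplus p\,\openone_n/n$, for some state $a'$ of $Y$ and some $p\in[0,1]$. Hence
\begin{equation}
\label{EQ:TWIRL}
\sum_{u\in\mathsf U}V^\dagger uau^\dagger V\le\frac qf\Big[\cN(a')+\frac\delta2\openone\Big].
\end{equation}
Set $\lambda=q/f$.

Fix a small $\eta>0$. Partition the unitary group of $H$ into finitely many Borel sets of diameter at most $\eta$ in operator norm. Draw independent Haar unitaries $W_1,\dots,W_M$, and form the two lists $(uW_i)$ and $(UuW_i)$, each indexed by the $qM$ pairs $(u,i)$. Apply the law of large numbers for each $u$. As $M\to\infty$, the fraction of either list lying in a given set converges almost surely to the Haar measure of that set. For some $M$ and some realization, we can therefore match at least $(1-\eta)qM$ entries of the first list one-to-one with entries of the second, so that matched entries are within distance $\eta$.

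The graph has $M$ left and $M$ right vertices. Each matched pair $G=uW_i$, $G'=Uu'W_{i'}$ gives an edge $z$ from the left vertex $i$ to the right vertex $i'$, and we set $V_z=G^\dagger V$. Thus $n_v=2M$ and $n_e\ge(1-\eta)qM$. Both vertices labelled $i$ receive the state
\[
\omega_i=\frac{W_i^\dagger\theta W_i+\eta\openone}{1+\eta D},\qquad D=\dim(HC).
\]

For the edge above we have $W_i^\dagger\theta W_i=G^\dagger\theta G$. We also have $W_{i'}^\dagger\theta W_{i'}=G'^\dagger U\theta UG'$, which is within $2\eta$ of $G^\dagger U\theta UG$. By Eq.~\eqref{EQ:REFL},
\[
\omega_i+\omega_{i'}\ge\frac{2\,V_z\sigma V_z^\dagger}{f(1+\eta D)}
\ge\frac{1-\eta}{1+\eta D}\,\lambda\frac{n_v}{n_e}\,V_z\sigma V_z^\dagger .
\]
This gives (i) for small $\eta$.

At the left vertex $i$, the isometries are $V_z=W_i^\dagger u^\dagger V$, with a different $u$ for each edge. At the right vertex $i$ the same holds up to an error $\eta$, because $UV=V$. In both cases
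\[
\sum_{z\ni v}V_z^\dagger aV_z\le\sum_{u\in\mathsf U}V^\dagger u\,W_iaW_i^\dagger\,u^\dagger V+2\eta q\openone .
\]
If $\eta\le\delta/(4f)$, Eq.~\eqref{EQ:TWIRL} applied to $W_iaW_i^\dagger$ gives (ii).
\end{proof}

The third lemma combines the two constructions.

\begin{lemma}
\label{LEM3}
Let $\cN:Y\to X$ be completely positive, and let $\Psi$ be a state of $YC$ such that $\sigma=\cN(\Psi)$ has full rank. For every $\epsilon>0$ there is a reversible channel $\Lambda:X\to AB$ such that all states $\rho$ of $XC$ satisfy
\begin{equation}
\label{EQ:SIM}
\cG(\Lambda(\rho))\ge\min_\tau S(\rho\|\cN(\tau))-S(\rho\|\sigma)-\epsilon ,
\end{equation}
where $\tau$ runs over the $Y:C$-separable states.
\end{lemma}

\begin{proof}
Rescaling $\cN$, and with it $\sigma$, leaves Eq.~\eqref{EQ:SIM} unchanged. We may thus assume $\cN(\openone)\le\openone$. Apply Lemma~\ref{LEM2}, and then apply Lemma~\ref{LEM1} to the resulting graph, both with the same small $\delta$. Put $A=A_0H$ and $\kappa=\lambda\mu$, and define
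\[
\Lambda(\cdot)=\frac1{rn_e}\sum_zF_z\otimes V_z(\cdot)V_z^\dagger,
\qquad
\Gamma(\cdot)=\sum_zV_z^\dagger\Tr_{A_0B}[F_z(\cdot)F_z]\,V_z .
\]
The map $\Gamma$ is completely positive and trace nonincreasing, and $\Gamma\circ\Lambda$ is the identity. Completing $\Gamma$ to a channel shows that $\Lambda$ is reversible.

We first bound the initial entanglement from above. The state $\Sigma=\frac1{n_v}\sum_vs_v\otimes\omega_v$ is $AC:B$-separable. Parts (i) of the two lemmas give
\[
\Sigma\ge\frac{(1-\delta)\mu}{rn_v}\sum_{z}F_z\otimes\sum_{v:\,z\ni v}\omega_v\ge(1-\delta)^2\kappa\,\Lambda(\sigma).
\]
Consequently
\begin{equation}
\label{EQ:BEFORE}
\cE_{AC:B}(\Lambda(\rho))\le S(\rho\|\sigma)-\log\kappa-2\log(1-\delta).
\end{equation}

We now bound the final entanglement from below. Let $\xi$ be an $A:CB$-separable state, and let $w$ be any state of $XC$. Use Eq.~\eqref{EQ:KEY} with $w_z=V_zwV_z^\dagger$, and bound $\gamma$ by Lemma~\ref{LEM2}(ii). Since $\lambda\ge1$, this gives
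\[
\Tr[w\,\Gamma(\xi)]\le\kappa\Big(\max_\tau\Tr[w\,\cN(\tau)]+2\delta\Big).
\]
Both $w$ and $\tau$ range over compact convex sets. By the minimax theorem a single separable $\tau$ works for all $w$, which means that
\[
\Gamma(\xi)\le\kappa[\cN(\tau)+2\delta\openone].
\]
Let $\pi$ be the maximally mixed state of $YC$. Since $\sigma$ has full rank, $\openone\le g\,\cN(\pi)$ for a constant $g$ independent of $\delta$. Hence $\Gamma(\xi)\le\kappa(1+2g\delta)\cN(\tau')$, where $\tau'=(\tau+2g\delta\pi)/(1+2g\delta)$ is separable. Data processing gives $S(\Lambda(\rho)\|\xi)\ge S(\rho\|\Gamma(\xi))$, and so
\begin{equation}
\label{EQ:AFTER}
\cE_{A:CB}(\Lambda(\rho))\ge\min_\tau S(\rho\|\cN(\tau))-\log\kappa-\log(1+2g\delta).
\end{equation}
Subtract Eq.~\eqref{EQ:BEFORE} from Eq.~\eqref{EQ:AFTER} and take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH1}]
(a) Let $\sigma$ be a full-rank $AC:B$-separable state. For every measure-and-prepare channel on $C$, the state $\cM(\sigma)$ is fully separable. Therefore
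\[
\cE_{A:CB}(\rho)\le\min_\cM S(\rho\|\cM(\sigma))\le S(\rho\|\sigma)+\cQ_{AB|C}(\rho).
\]
The infimum of $S(\rho\|\sigma)$ over such $\sigma$ is $\cE_{AC:B}(\rho)$, because an optimal state can be mixed with an arbitrarily small amount of white noise. Exchanging $A$ and $B$ completes the first inequality in Eq.~\eqref{EQ:MAIN}.

A complete projective measurement $\Pi$ is a measure-and-prepare channel. For every $\sigma$ in Eq.~\eqref{EQ:Q} it satisfies
\[
S(\rho\|\Pi(\sigma))=S(\Pi(\rho))-S(\rho)+S(\Pi(\rho)\|\Pi(\sigma))\le S(\Pi(\rho))-S(\rho)+S(\rho\|\sigma).
\]
This proves the second inequality.

(b) We first check that $\cQ$ does not increase under a channel $\Lambda:X\to X_1$. Let $\sigma$ be a full-rank state of $X_1'C$ with $X_1'\supseteq X_1$. A Stinespring isometry of $\Lambda$ embeds $X$ in $X'=X_1'\otimes\mathbb C^f$ for some $f$. For the embedded state $\rho$ and the state $\sigma\otimes\openone_f/f$, the bracket in Eq.~\eqref{EQ:Q} equals $S(\Lambda(\rho)\|\cM(\sigma))-S(\Lambda(\rho)\|\sigma)$ for every $\cM$. Thus $\cQ(\Lambda(\rho))\le\cQ(\rho)$. Together with (a), this proves ``$\le$'' in Eq.~\eqref{EQ:CONVERSE}.

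For ``$\ge$'', fix a full-rank state $\sigma$ of $X'C$, and put $m=\min_\cM S(\rho\|\cM(\sigma))<\infty$. Consider the convex cone of maps $\cF(\cdot)=\sum_i\Tr(M_i\,\cdot)\nu_i$ on $C$, where the $\nu_i$ are states and the $M_i\ge0$ are arbitrary. The set
\[
\mathcal K=\{\cF^\dagger(\openone):\ S(\rho\|\cF(\sigma))\le m\}
\]
is convex and nonempty. Suppose that one of its elements satisfied $\cF^\dagger(\openone)\le t\openone$ with $0<t<1$. Then $\cF/t$ could be completed to a measure-and-prepare channel $\cM$ with $S(\rho\|\cM(\sigma))\le m+\log t<m$, which is impossible. So $\mathcal K$ is disjoint from the open convex set of Hermitian operators strictly below $\openone$.

A linear functional separating the two sets is bounded above on the latter, and is therefore positive. After normalization we obtain a state $\Omega$ of $C$ with $\Tr\cF(\Omega)\ge1$ whenever $S(\rho\|\cF(\sigma))\le m$. Rescaling $\cF$ gives
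\begin{equation}
\label{EQ:DUAL}
S(\rho\|\cF(\sigma))\ge m-\log\Tr\cF(\Omega)
\end{equation}
for every $\cF$ in the cone.

Let $\epsilon\in(0,1)$, $d=\dim C$ and $Y\cong C$. Let $\Psi_{YC}$ be a purification of $(1-\epsilon)\Omega+\epsilon\openone/d$. It has full Schmidt rank, which has two consequences. First, by the Choi--Jamio{\l}kowski isomorphism, $\sigma=\cN(\Psi)$ for a completely positive map $\cN:Y\to X'$. Second, every positive operator on $Y$ equals $\Tr_C(M\Psi)$ for some $M\ge0$ on $C$. Hence every separable state of $YC$ can be written as $\tau=\cF(\Psi)$ with $\cF$ in the cone.

For this $\cF$ we have $1=\Tr\tau\ge(1-\epsilon)\Tr\cF(\Omega)$. Moreover $\cN(\tau)=\cF(\sigma)$, because $\cN$ and $\cF$ act on different systems. Equation~\eqref{EQ:DUAL} yields $S(\rho\|\cN(\tau))\ge m+\log(1-\epsilon)$. Lemma~\ref{LEM3} now provides a reversible channel on $X'$, and by restriction one on $X$, with
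\[
\cG(\Lambda(\rho))\ge m-S(\rho\|\sigma)+\log(1-\epsilon)-\epsilon .
\]
Let $\epsilon\to0$ and take the supremum over $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH2}]
For the lower bound, take $\sigma_t=(1-t)\rho+t\pi$ with $\pi$ maximally mixed, and let $\cM_t$ be an optimal channel for $\sigma_t$. As $t\to0$ we have $S(\rho\|\sigma_t)\le-\log(1-t)\to0$. Along a subsequence, $\cM_t$ converges to a measure-and-prepare channel $\cM$. Lower semicontinuity gives $\cQ(\rho)\ge S(\rho\|\cM(\rho))\ge\cR(\rho)$.

For the upper bound we use the channel known from optimal state estimation~\cite{BM},
\[
\cM_0(\cdot)=d\int\bra\phi\cdot\ket\phi\,\proj\phi\,\mathrm d\phi=\frac{(\cdot)+\Tr(\cdot)\openone}{d+1}.
\]
Let $\sigma$ be a full-rank state of $X'C$, and put $\tilde\sigma=\sigma_{X'}\otimes\openone_C$. Then $\cM_0(\sigma)=(\sigma+\tilde\sigma)/(d+1)$. For $0<t<1$, operator concavity of the logarithm gives
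\[
\log(\sigma+\tilde\sigma)\ge(1-t)\log\frac\sigma{1-t}+t\log\frac{\tilde\sigma}t=h(t)+(1-t)\log\sigma+t\log\tilde\sigma .
\]
The data-processing inequality $S(\rho\|\sigma)\ge S(\rho_X\|\sigma_{X'})$ is equivalent to $\Tr\rho(\log\sigma-\log\tilde\sigma)\le-S_{C|X}(\rho)$. Therefore
\[
S(\rho\|\cM_0(\sigma))-S(\rho\|\sigma)\le\log(d+1)-h(t)-t\,S_{C|X}(\rho).
\]
The upper bound follows because $\max_t[h(t)+ts]=\log(1+2^s)$ for real $s$. The cases of equality are given in Example~\ref{EX1}.
\end{proof}

\section{Examples}

\begin{example}
\label{EX1}
States that saturate the conditional-entropy bound.
\end{example}

Fix $k\in\{1,\dots,d\}$. Let $\rho_0$ be one of two states of $X_0C$. In the first case $X_0$ is trivial, $\rho_0$ is maximally mixed on a $k$-dimensional subspace of $C$, and we set $s=k$. In the second case $\rho_0$ is maximally entangled with Schmidt rank $k$, and we set $s=1/k$. Let $\{p_i,U_i\}$ be a finite weighted unitary 2-design on $C$, which exists by Carath\'eodory's theorem. Put
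\[
\rho=\sum_ip_i\proj i\otimes U_i\rho_0U_i^\dagger ,
\]
where $X$ consists of the label $i$ and $X_0$. Then $S_{C|X}(\rho)=\log s$.

Twirling a measure-and-prepare channel $\cM$ over the design gives a channel $\bar\cM(\cdot)=x(\cdot)+(1-x)\Tr(\cdot)\openone/d$. Its Choi state is separable, so its overlap with the maximally entangled state is at most $1/d$. This forces $x\le1/(d+1)$. If $P$ and $P_0$ are the support projectors of $\rho$ and $\rho_0$, then
\[
\Tr[P\cM(\rho)]=\Tr[P_0\bar\cM(\rho_0)]=x+(1-x)\frac sd\le\frac{1+s}{d+1}.
\]
Data processing under the measurement $\{P,\openone-P\}$ gives $\cR(\rho)\ge\log\frac{d+1}{1+s}$. Both inequalities in Eq.~\eqref{EQ:CLOSED} are thus equalities. For $k=1$ the state is separable.

\begin{example}
\label{EX2}
A gap that survives regularization.
\end{example}

Let $C$ be a qubit in one of the six Pauli eigenstates, chosen uniformly, and let $X$ record the choice. Up to a reversible channel on $X$, this is Example~\ref{EX1} for $k=1$ and the Clifford group. Hence $\cQ(\rho)=\log\frac32$.

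Measuring $\sigma_z$ shows that $\cD(\rho^{\otimes n})\le2n/3$. Conversely, a measurement outcome whose POVM element has Bloch vector $\vec b$ lowers the entropy of $X$ by
\[
1-\frac13\sum_{j=1}^3h\Big(\frac{1+b_j}2\Big)\le\frac13\sum_{j=1}^3b_j^2\le\frac13 ,
\]
where we used $h(\frac{1+b}2)\ge1-b^2$. Now let $O$ be the outcome of a joint measurement on $n$ carriers, and expand $\mathcal I_{X^n:O}=\sum_j\mathcal I_{X_j:O|X_1\dots X_{j-1}}$. In the $j$th term the other carriers are ancillas independent of $X_j$, so each term is at most $\frac13$. Since $\mathcal I_{X:C}=1$, we get $\cD(\rho^{\otimes n})\ge\cD^{\rm OZ}(\rho^{\otimes n})\ge2n/3$. The discord and the regularized discord both equal $\frac23$.

\begin{example}
\label{EX3}
A gain larger than the Ollivier--Zurek discord.
\end{example}

Failures of relative-entropy recovery inequalities are known in related settings~\cite{LW,FF}. Here we need one for measurements. For small $p>0$, let a classical bit $X$ record which of the two equally likely states
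\[
\ket{\phi_\pm}=\sqrt{1-p}\,\ket0\pm\sqrt p\,\ket1
\]
the carrier is in. The mutual information is $h(p)$. Measuring $\sigma_x$ and using Pinsker's inequality, we find
\begin{equation}
\label{EQ:OZ}
\cD^{\rm OZ}(\rho)\le h(p)-1+h\big(\tfrac12+\sqrt{p(1-p)}\big)\le h(p)-2p(1-p)\log e .
\end{equation}

We claim that $\cR(\rho)\ge h(p)-o(p)$ as $p\to0$. By convexity, an optimal channel $\cM(\cdot)=\sum_i\Tr(M_i\,\cdot)\nu_i$ may be chosen to commute with conjugation by $\sigma_z$. Then $\cR(\rho)=-\bra{\phi_+}\log\tau\ket{\phi_+}$ with $\tau=\cM(\proj{\phi_+})$. Such a channel maps diagonal matrices to diagonal ones and off-diagonal matrices to off-diagonal ones. Hence $\tau_{11}\ge(1-p)\sum_i(M_i)_{00}(\nu_i)_{11}$. Positivity and the Cauchy--Schwarz inequality now give
\[
|\tau_{01}|\le2\sqrt{p(1-p)}\sum_i\sqrt{(M_i)_{00}(\nu_i)_{11}}\sqrt{(M_i)_{11}}\le2\sqrt{p\,\tau_{11}} .
\]

Measuring $\sigma_z$ shows that $\cR(\rho)\le h(p)$. Thus $\bra{\phi_+}\tau\ket{\phi_+}\ge2^{-h(p)}\ge1-h(p)$, and so $\sqrt{\tau_{11}}\le\sqrt p+\sqrt{h(p)}$. It follows that $\tau_{11}\to0$ and $|\tau_{01}|=O(\sqrt{p\,h(p)})$. Up to a phase, the eigenvector of $\tau$ with the smaller eigenvalue $\ell$ is therefore $\ket1+O(\sqrt{p\,h(p)})$. Its squared overlap with $\ket{\phi_+}$ is $p'=p\,[1+O(\sqrt{h(p)})]$. By Gibbs' inequality,
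\[
\cR(\rho)=-p'\log\ell-(1-p')\log(1-\ell)\ge h(p')=h(p)+O\big(p\sqrt{h(p)}\log\tfrac1p\big),
\]
which proves the claim. Comparing with Eq.~\eqref{EQ:OZ}, we conclude that $\cQ(\rho)\ge\cR(\rho)>\cD^{\rm OZ}(\rho)$ for all sufficiently small $p>0$.

\end{document}
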